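# Eigenvalue Elimination via a Schur Complement: How Many Coarse Indices Are Needed?

Claude

*Autonomous unpublished manuscript*

**Abstract**

A theorem of Blank eliminates the eigenvalues of a symmetric matrix closest to zero by one Schur complement step. It assumes that their eigenvectors vanish outside the coarse index set. We replace this assumption by an inequality with diagonal weights, which allows eigenvectors of full support. For a nonsingular symmetric matrix, $r$ eigenvalues are then eliminated, up to a prescribed positive tolerance, by at most $(\sqrt T+\sqrt r)^2$ indices, where $T$ is an explicit sum over the weights. In the indefinite case we use up to twice as many to make the coarse block invertible. The bound is asymptotically attained for every ratio $T/r$.

For positive definite matrices we also compare with the best possible choice. If some $k$ indices give a Schur complement of condition number at most $\kappa$, then $9k$ indices giving at most $16\kappa^2$ can be found in polynomial time. With $mk$ indices we reach $(1+o(1))\kappa^2/m$ as $m$ and $\kappa/m$ tend to infinity. Unless P = NP, this asymptotic guarantee is optimal up to a factor 2. If the Small-Set Expansion Hypothesis also holds, its constant is optimal.

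**Key words:** Schur complement, preconditioning, deflation, coarse index set, spectral rounding, hardness of approximation.
**MSC:** 15A12, 15A42, 65F08, 68Q17

## 1 Introduction

A single step of block elimination can serve as a preconditioner. A few coarse unknowns are treated by a direct method, and an iterative method is applied to the remaining Schur complement. This pays off when the coarse unknowns carry the ill-conditioning of the matrix.

Blank [5] developed this approach for wavelet discretizations in state estimation. Its analytical basis is [5, Theorem 3.2]. Suppose that the eigenvectors belonging to the eigenvalues nearest zero are supported in the coarse index set, and that these eigenvalues are also the smallest in modulus of the coarse block. Then the Schur complement has no eigenvalues strictly between the outermost of them. For positive definite matrices a bound on the condition number follows [5, Corollary 3.1]. Eigenvectors rarely have exact zeros, however. Section 3.2 of [5] therefore asks whether exact containment is necessary, whether a small index set exists, and how it can be found. We address these questions for general matrices.

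Inexact coarse spaces have been studied in the theory of deflation. For positive definite matrices, Kahl and Rittich [11] bound the effective condition number through the angle between a given coarse space and the eigenspace. Such estimates assess a space once it has been chosen. The choice of indices is a submatrix problem for the inverse matrix. Tropp [18] and Ravichandran [17] select submatrices with guarantees in terms of global quantities, such as the stable rank or the spectrum. Clark et al. [8] raise the smallest eigenvalue by deleting indices, with an approximation factor that depends on the matrix. Acharya et al. [1] reduce a spectral norm by deleting indices sampled from a dominant eigenvector. We know of no earlier guarantee, independent of the dimension, that compares the condition number of a Schur complement with the best one attainable by $k$ indices.

Our idea is to let an index belong to the coarse set only partly. The degree of membership is described by a weight. By the law of inertia, turning weights into an index set is a rounding problem whose dimension is the number $r$ of unwanted eigenvalues, regardless of the size of the matrix. This is the one-sided spectral rounding problem of Allen-Zhu et al. [2] and Lau and Zhou [13]. The latter round a fractional set of size $T$ to a set of size $T+O(\sqrt{Tr}+r)$. We give a short proof of the asymptotically sharp bound $(\sqrt T+\sqrt r)^2$. Bounds of this precision are known for equal weights [12, 17] and when the selected vectors may be rescaled [4].

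The paper is organized as follows. Section 2 fixes the notation and introduces the weights. In section 3.1 we prove the elimination theorem for nonsingular symmetric matrices, recover [5, Theorem 3.2], and show sharpness. In section 3.2 weights are obtained from compressible eigenvectors and from semidefinite programming. The second choice gives the condition number guarantee for positive definite matrices. Section 3.3 adds diagonal scaling. Section 4 proves the complexity lower bounds, and section 5 collects the conclusions.

## 2 Problem Formulation

Let $X\in\mathbb R^{n\times n}$ be symmetric and nonsingular, and put $B=X^{-1}$. For an index set $\Lambda$ with complement $J$ and nonsingular block $X_{\Lambda\Lambda}$, the Schur complement is
$$\mathcal S_\Lambda=X_{JJ}-X_{J\Lambda}X_{\Lambda\Lambda}^{-1}X_{\Lambda J}.$$
We use the classical identities
$$\det X_{\Lambda\Lambda}=\det X\,\det B_{JJ},\qquad \mathcal S_\Lambda^{-1}=B_{JJ},\tag{1}$$
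of which the first holds for every $\Lambda$. Thus, for $a,b>0$, the matrix $\mathcal S_\Lambda$ has no eigenvalue in $(-a,b)$ exactly when the spectrum of $B_{JJ}$ lies in $[-1/a,1/b]$. More generally we prescribe any interval $[\alpha,\beta]$ for this spectrum.

We call $d\in[0,\infty]^n$ *admissible* for $[\alpha,\beta]$ if
$$\alpha\|y\|^2-\sum_i d_iy_i^2\ \le\ y^TBy\ \le\ \beta\|y\|^2+\sum_i d_iy_i^2\qquad\text{for all }y\in\mathbb R^n,\tag{2}$$
where $\infty\cdot0=0$. The weights equal to $\infty$ on $\Lambda$ and to $0$ on $J$ are admissible if and only if the spectrum of $B_{JJ}$ lies in $[\alpha,\beta]$. Hence (2) covers every successful index set.

For positive definite $X$ we write
$$\kappa_k(X)=\min_{|\Lambda|\le k}\operatorname{cond}(\mathcal S_\Lambda).$$
Here cond is the spectral condition number, and an empty matrix has condition number 1. The symbols $\preceq$ and $\prec$ denote the semidefinite and definite orders. Running times refer to rational input.

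## 3 The Schur Complement Method with Weights

### 3.1 Elimination of Eigenvalues

We start with the rounding step. Comparing a local maximum of a determinant with a fractional solution is a technique from experimental design [15]. The potential $\det(I-A)$ is also used in [10].

**Lemma 3.1** *Let $a_1,\dots,a_N$ span a space of dimension at most $r$. Let $0<q_i<1$ and $T=\sum_i(1-q_i)$. Then there is a set $J\subseteq\{1,\dots,N\}$ with*
$$\sum_{i\in J}a_ia_i^T\preceq\sum_{i=1}^Nq_ia_ia_i^T,\qquad N-|J|\le(\sqrt T+\sqrt r)^2.$$
*If the last bound is increased by one, such a set can be computed in polynomial time.*

**Proof:** We may assume that the span has dimension exactly $r\ge1$. After a change of variables in the span, $\sum q_ia_ia_i^T=I_r$. Put $g=\sqrt{r/T}$ and $A_J=\sum_{i\in J}a_ia_i^T$. Among all $J$ with $A_J\prec I$, which include the empty set, choose one that maximizes
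$$\Phi(J)=(1+g)^{|J|}\det(I-A_J).$$
Let $z_i=a_i^T(I-A_J)^{-1}a_i$. Removing $i\in J$ multiplies $\Phi$ by $(1+z_i)/(1+g)$. If $i\notin J$ and $z_i<1$, inserting $i$ preserves $A_J\prec I$ and multiplies $\Phi$ by $(1+g)(1-z_i)$. Therefore
$$z_i\le g\quad(i\in J),\qquad z_i\ge\frac g{1+g}\quad(i\notin J).$$
Set $P=\sum_{i\notin J}q_i$ and $Q=\sum_{i\in J}(1-q_i)\le T$. Then
$$r=\operatorname{tr}\Big[(I-A_J)^{-1}\Big(\sum_iq_ia_ia_i^T-A_J\Big)\Big]=\sum_{i\notin J}q_iz_i-\sum_{i\in J}(1-q_i)z_i\ge\frac g{1+g}P-gQ .$$
It follows that
$$N-|J|=P+T-Q\le T+gQ+(1+1/g)r\le(\sqrt T+\sqrt r)^2.$$

For the computation, let $\xi=1/(2N)$ and start from $J=\emptyset$. As long as possible, remove an index with $z_i>g$ or insert one with $z_i<g/(1+g+\xi)$. Every step increases $\Phi$, and an insertion does so by a factor of at least $1+g\xi/(1+g+\xi)$. Since $1\le\Phi\le(1+g)^N$, there are $O(N^2\log(2+g))$ insertions, and at most as many removals. At termination the calculation above applies with the additional term $\xi(r/g+Q)\le1$. q.e.d.

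**Theorem 3.1** *Let $X$ be symmetric and nonsingular, and let $r$ eigenvalues of $B=X^{-1}$ lie outside $[\alpha,\beta]$. Let $d$ be admissible for this interval, let $\delta>0$, and put*
$$T=\sum_{i:\,d_i>\delta}\Big(1-\frac\delta{d_i}\Big).$$
*Then there is a set $\Lambda\subseteq\{i:d_i>\delta\}$, with complement $J$, such that*
$$|\Lambda|\le(\sqrt T+\sqrt r)^2,\qquad(\alpha-\delta)I\preceq B_{JJ}\preceq(\beta+\delta)I.\tag{3}$$
*For every $\Lambda_0\supseteq\Lambda$ with nonsingular block $X_{\Lambda_0\Lambda_0}$, all eigenvalues $\zeta$ of $\mathcal S_{\Lambda_0}$ satisfy*
$$\alpha-\delta\le1/\zeta\le\beta+\delta.$$
*If $X$ is positive definite, one may take $\Lambda_0=\Lambda$. In general there is such a set with $|\Lambda_0|\le2|\Lambda|$.*

**Proof:** Let $F=\{i:d_i<\infty\}$, $\tilde d_i=\max(d_i,\delta)$ and $D=\operatorname{diag}(\tilde d_i)_{i\in F}$. By (2), the matrices
$$M_+=D^{-1/2}(B_{FF}-\beta I)D^{-1/2},\qquad M_-=D^{-1/2}(\alpha I-B_{FF})D^{-1/2}$$
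satisfy $M_\pm\preceq I$. By Sylvester's law and interlacing, they have together at most $r$ positive eigenvalues. Let the columns of $U$ be an orthonormal basis of the span of the corresponding eigenvectors. Then $U$ has at most $r$ columns and
$$M_\pm\preceq UU^T.\tag{4}$$

Denote the rows of $U$ by $u_i^T$. Put $a_i=(\tilde d_i/\delta)^{1/2}u_i$ and $q_i=\delta/\tilde d_i$. Apply Lemma 3.1 to the indices with $\delta<d_i<\infty$. Let $J$ consist of the resulting set and all indices with $d_i\le\delta$. The latter have $q_i=1$, so
$$\sum_{i\in J}a_ia_i^T\preceq\sum_{i\in F}q_ia_ia_i^T=U^TU=I.$$
Hence the Gram matrix of $(a_i)_{i\in J}$ has norm at most one, that is,
$$(D^{1/2}UU^TD^{1/2})_{JJ}\preceq\delta I.$$
Together with (4), this gives both matrix inequalities in (3). If $h$ weights are infinite, the complement $\Lambda$ of $J$ has at most $h+(\sqrt{T-h}+\sqrt r)^2\le(\sqrt T+\sqrt r)^2$ elements.

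The statement on $\mathcal S_{\Lambda_0}$ follows from (1) and interlacing. Finally, $B_{\Lambda J}$ is injective on the kernel of $B_{JJ}$, because $B$ is nonsingular. Thus $B_{JJ}$ has nullity at most $|\Lambda|$. A symmetric matrix has a nonsingular principal submatrix whose order equals its rank. Moving at most $|\Lambda|$ further indices out of $J$ therefore gives a nonsingular coarse block by (1). q.e.d.

Given $d$, the proof yields $\Lambda$ in polynomial time at the price of one more index.

To recover [5, Theorem 3.2], suppose that the eigenvectors for all eigenvalues in $(-a,b)$ vanish outside $\Lambda_0$. A vector vanishing on $\Lambda_0$ is orthogonal to them. So the weights $\infty$ on $\Lambda_0$ and $0$ elsewhere are admissible for $[-1/a,1/b]$. Letting $\delta\to0$ shows that $\mathcal S_{\Lambda_0}$ has no eigenvalue in $(-a,b)$. The numbers of eigenvalues on either side follow from the additivity of inertia. No assumption on the smallest eigenvalues of the coarse block is needed.

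This special case can also be read off from (1). The new content of Theorem 3.1 concerns finite weights. For example, if $d_i=(1+\varepsilon)\delta$ for all $i$, then discarding the indices with $d_i>\delta$ discards everything, whereas $T<\varepsilon n$. The next result shows that none of the three terms in $T+2\sqrt{Tr}+r$ can be given a smaller constant.

**Proposition 3.1** *Let $\tau>0$ and $c<(\sqrt\tau+1)^2$. For all sufficiently large $r$ there are a positive definite $X$, an interval, admissible weights and a tolerance as in Theorem 3.1, with $T=\tau r$, such that no set of at most $cr$ indices satisfies the matrix inequalities in (3).*

**Proof:** We may assume $c>1$. Choose an integer $\ell>\max(c,\tau)$ and a number $t$ with
$$\sqrt c-1<t<\sqrt\tau\,(1-\ell^{-1/2}).$$
Let $n=\ell r$, let $G$ be an $n\times r$ standard Gaussian matrix, and put $B=I+G(G^TG)^{-1}G^T$. Exactly $r$ eigenvalues of $B$ lie outside $[0,1]$, and the weights $d_i=1$ are admissible. The tolerance $\delta=1-\tau/\ell$ gives $T=\tau r$.

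Write $G_\Lambda$ for the rows of $G$ in $\Lambda$. The inequality $B_{JJ}\preceq(1+\delta)I$ is equivalent to
$$G_\Lambda^TG_\Lambda\succeq(\tau/\ell)\,G^TG.$$
Since $\sigma_{\min}(G)/\sqrt r\to\sqrt\ell-1$ in probability [3], with probability tending to one every such set satisfies $\sigma_{\min}(G_\Lambda)>t\sqrt r$.

Now fix $\Lambda$ with $\lfloor cr\rfloor$ elements and consider
$$\Psi=\frac1r\sum_{j=1}^r\Big(t-\frac{\sigma_j(G_\Lambda)}{\sqrt r}\Big)_+ .$$
By the Marchenko–Pastur law [3], the limiting distribution of these normalized singular values has support $[\sqrt c-1,\sqrt c+1]$. Hence $\mathbb E\Psi$ has a positive limit. Moreover, $\Psi$ is $(1/r)$-Lipschitz in the Frobenius norm. Gaussian concentration gives $\Pr(\Psi=0)\le e^{-c'r^2}$ for some $c'>0$ and large $r$. There are at most $2^{\ell r}$ sets, so with probability tending to one all sets of this size have $\sigma_{\min}(G_\Lambda)<t\sqrt r$. They all fail, and so do their subsets. q.e.d.

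### 3.2 The Choice of the Weights

In a wavelet basis one expects eigenvectors to be compressible. Compressibility in $\ell_p$ gives explicit weights, and with them a count in which $n$ does not appear. For a single eigenvector the estimate is essentially Stechkin's lemma on best $N$-term approximation.

**Corollary 3.1** *Let $X$ be symmetric and nonsingular, $b,\varepsilon>0$ and $0<p\le1$. Let $\lambda_1,\dots,\lambda_r$ be the eigenvalues with $|\lambda_l|<b$, with orthonormal eigenvectors $v_l$, and put*
$$T_p=\sum_{l=1}^r\Big(\frac{b/|\lambda_l|-1}{4\varepsilon}\,\|v_l\|_p^2\Big)^{p/(2-p)}.$$
*Then some Schur complement $\mathcal S_{\Lambda_0}$ with $|\Lambda_0|\le2(\sqrt{T_p}+\sqrt r)^2$ has no eigenvalue of modulus less than $b/(1+\varepsilon)$. For positive definite $X$ the factor 2 can be omitted.*

**Proof:** Put $\omega_l=1/|\lambda_l|-1/b$. The spectral decomposition gives
$$|y^TBy|\le\|y\|^2/b+\sum_l\omega_l(v_l^Ty)^2.$$
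By the Cauchy–Schwarz inequality, $(v^Ty)^2\le\|v\|_p^p\sum_i|v_i|^{2-p}y_i^2$. Thus
$$d_i=\sum_l\omega_l\|v_l\|_p^p\,|v_{l,i}|^{2-p}$$
is admissible for $[-1/b,1/b]$. Take $\delta=\varepsilon/b$ and $s=p/(2-p)\le1$. For $t>1$ we have $1-1/t\le\min(1,t/4)\le(t/4)^s$. Since $t\mapsto t^s$ is subadditive, $T\le\sum_i(d_i/(4\delta))^s\le T_p$. Now apply Theorem 3.1. q.e.d.

Weights can also be computed without information on eigenvectors. The following relaxation is of a standard kind. It is related to the factorizations in [18] and to the packing programs used for outlier removal in [7].

**Lemma 3.2** *Let $A\succ0$ and $L>0$. Suppose that deleting at most $k$ indices from $A$ leaves a principal submatrix of norm at most $L$. Then the semidefinite program*
$$\min\sum_iw_i\quad\text{subject to}\quad0\le w_i\le1,\qquad I-\operatorname{diag}(w)\preceq LA^{-1}\tag{5}$$
*has value at most $k$. Every feasible $w$ satisfies $y^TAy\le L\sum_iy_i^2/(1-w_i)$ for all $y$, where $1/0=\infty$.*

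**Proof:** Let $E=I-\operatorname{diag}(w)$. The matrix constraint is equivalent to $A^{1/2}EA^{1/2}\preceq LI$, and hence to $E^{1/2}AE^{1/2}\preceq LI$. This holds for the indicator vector of the deleted set, and it implies the stated inequality. q.e.d.

We apply (5) once at each end of the spectrum. At the lower end of the spectrum of $B$, the computed weights are averaged with the constant weights that positivity provides. The average exceeds the tolerance only slightly on most indices, which is the situation in which Theorem 3.1 gains most.

**Theorem 3.2** *Let a positive definite $X$, an integer $k\ge1$ and numbers $\kappa\ge\kappa_k(X)$ and $m\ge1$ be given. Put $\hat\kappa=(1+m^{-1/2})^2\kappa$. Then one can compute in polynomial time a set $\Lambda$ with*
$$|\Lambda|\le(\sqrt m+2)^2k,\qquad\operatorname{cond}(\mathcal S_\Lambda)\le\hat\kappa+\frac{\hat\kappa(\hat\kappa-1)}m.\tag{6}$$
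*In particular, $m=1$ gives $|\Lambda|\le9k$ and $\operatorname{cond}(\mathcal S_\Lambda)\le16\kappa^2$.*

**Proof:** We may assume $k,m<n$, since otherwise all indices can be taken. Let $K$ attain $\kappa_k(X)$, and put $\xi=m^{-1/2}$. We carry out the steps below for every $\alpha$ in a geometric grid of ratio $1+\xi$ covering the spectrum of $B$. This grid has $O(1+\sqrt m\log\operatorname{cond}(X))$ points. Among the resulting sets of the permitted size, we return one with the smallest condition number. It suffices to analyze a grid point with
$$\alpha\le\lambda_{\min}(\mathcal S_K^{-1})\le(1+\xi)\alpha.$$
With $\beta=(1+\xi)\kappa\alpha$, deleting $K$ from $B$ then leaves a matrix with spectrum in $[\alpha,\beta]$.

*Step 1.* Solve (5) for $A=B$ and $L=\beta$. Let $\Lambda_1=\{i:w_i\ge\xi/(1+\xi)\}$, and let $B_1$ arise from $B$ by deleting $\Lambda_1$. By Lemma 3.2,
$$|\Lambda_1|\le(1+\sqrt m)k,\qquad B_1\prec\hat\beta I,\qquad\text{where }\hat\beta=(1+\xi)\beta=\hat\kappa\alpha.$$

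*Step 2.* Solve (5) for $A=\hat\beta I-B_1$ and $L=\hat\beta-\alpha$. Deleting the remaining indices of $K$ shows that Lemma 3.2 applies. The new solution $w$ satisfies $\sum w_i\le k$ and
$$y^T(\alpha I-B_1)y\le\sum_i\frac{Lw_i}{1-w_i}\,y_i^2 .$$
Since $B_1\succ0$, the left side is also at most $\alpha\|y\|^2$. Put
$$\theta=1+\frac L{m\alpha}=1+\frac{\hat\kappa-1}m,\qquad\delta=\Big(1-\frac1\theta\Big)\alpha,\qquad d_i=\delta+\frac1\theta\,\frac{Lw_i}{1-w_i}.$$
A convex combination of the two estimates shows that $d$ is admissible for $B_1$ and $[\alpha,\hat\beta]$. As $\theta\delta=L/m$,
$$1-\frac\delta{d_i}=\frac{mw_i}{1+(m-1)w_i}\le mw_i .$$
Hence $T\le mk$. By interlacing, $B_1$ has at most $k$ eigenvalues below $\alpha$, and it has none above $\hat\beta$. So $r\le k$.

*Step 3.* Apply Theorem 3.1 to $\mathcal S_{\Lambda_1}=B_1^{-1}$. We obtain a set $\Lambda_2$ of at most $(\sqrt m+1)^2k+1$ indices. After its deletion the smallest eigenvalue is at least $\alpha-\delta=\alpha/\theta$, while the largest is still less than $\hat\beta$. For $\Lambda=\Lambda_1\cup\Lambda_2$ we conclude that $\operatorname{cond}(\mathcal S_\Lambda)\le\theta\hat\kappa$ and $|\Lambda|\le(m+3\sqrt m+3)k$. q.e.d.

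Finite precision does not affect (6). The feasible set of (5) is bounded and contains an explicit cube next to $w=(1,\dots,1)$. A rational feasible point of nearly optimal value can therefore be computed in polynomial time, and the final count leaves room for the error. An approximate eigendecomposition replaces (4) by $M_\pm\preceq UU^T+\varepsilon I$, at a cost polynomial in $\log(1/\varepsilon)$. The resulting increase of $\delta$ is compensated by a slightly finer grid for $\alpha$.

### 3.3 Scaling the Schur Complement

In [5] the Schur complement is combined with a diagonal preconditioner. We can compete with the best such combination without knowing its index set or its scaling.

**Corollary 3.2** *Let $X$ be positive definite. Suppose that $\operatorname{cond}(N\mathcal S_KN)\le\kappa$ for some set $K$ with $|K|\le k$ and some positive diagonal $N$. Let $X'=N_0XN_0$ with $N_0=\operatorname{diag}(B_{ii}^{1/2})$. Then Theorem 3.2 yields at most $9k$ indices for which the Schur complement of $X'$ has condition number at most $16\kappa^4$.*

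**Proof:** The inverse $B'$ of $X'$ has unit diagonal. Let $J$ be the complement of $K$. By (1) there is a positive diagonal $E$ with $E\preceq B'_{JJ}\preceq\kappa E$. Comparing diagonals gives $E\preceq I\preceq\kappa E$, and so $\kappa^{-1}I\preceq B'_{JJ}\preceq\kappa I$. Thus $\kappa_k(X')\le\kappa^2$. q.e.d.

## 4 Limits of an Efficient Choice

### 4.1 The Lower Bounds

After renaming $m$, Theorem 3.2 says that $mk$ indices give the condition number $(1+o(1))\kappa^2/m$ as $m\to\infty$ and $\kappa/m\to\infty$. We show that the square cannot be avoided in polynomial time.

For the exact constant we use the *Small-Set Expansion Hypothesis* of Raghavendra and Steurer [16]. Represent a regular graph on a vertex set $\mathcal V$ by its symmetric stochastic matrix $A$. Let $\mu$ be the uniform probability measure on $\mathcal V$, and take inner products in $L_2(\mu)$. The hypothesis states that for every $\eta>0$ there is $\rho>0$ for which it is NP-hard to distinguish the following cases:

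- **Yes:** some set $W$ with $\mu(W)=\rho$ has $\langle1_W,A1_W\rangle\ge(1-\eta)\rho$.
- **No:** every set $W$ with $\mu(W)=\rho$ has $\langle1_W,A1_W\rangle\le\eta\rho$.

**Theorem 4.1** *Fix rational numbers $m\ge1$ and $\kappa\ge5m+1$, and a constant $c>0$. Suppose that a polynomial-time algorithm, given a rational positive definite $X$ and an integer $k$ with $\kappa_k(X)\le\kappa$, always returns a set $\Lambda$ with*
$$|\Lambda|\le mk,\qquad\operatorname{cond}(\mathcal S_\Lambda)\le c\,\frac{\kappa(\kappa-1)}m .$$

*(i) If $c<1/2$, then* P = NP.

*(ii) If $c<1-\sqrt{3m/(\kappa-1)}$ and the Small-Set Expansion Hypothesis holds, then* P = NP.

The proof occupies the rest of this section. Fix a small rational $\xi>0$ and put
$$q=\kappa-1-\xi,\qquad p=1/q,\qquad x=mp+\xi,\qquad C=q/\xi.$$
As $\xi\to0$ we have $x\to m/(\kappa-1)\le1/5$.

Both parts use the same test matrices. Let $\Omega$ be a set of $n$ points with the uniform probability measure, and take norms in $L_2(\Omega)$. Let $P$ be the projection onto the constants, and let $F$ be rational and symmetric with $\|F\|\le1$. Define a matrix $X$ of order $2n$ by
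$$X^{-1}=B=\big((1+\xi)I-P+qF^2\big)\oplus\kappa I_n .\tag{7}$$
Then $\xi I\preceq B\preceq\kappa I$.

**Lemma 4.1** *(a) Suppose that $K\subseteq\Omega$ and a function $\varphi$ satisfy $\|\varphi\|^2\le q$ and $\|1_{\Omega\setminus K}(1-F\varphi)\|\le\xi/2$. Then $\operatorname{cond}(\mathcal S_K)\le\kappa$.*

*(b) Let $\xi<\psi\le1$, and suppose that*
$$\mathbb E\big[1_J(1-F\varphi)^2\big]\ge\psi\quad\text{whenever }\|\varphi\|^2\le C\text{ and }\Pr(J)\ge1-x.\tag{8}$$
*Then every set $\Lambda$ with $|\Lambda|\le xn$ has $\operatorname{cond}(\mathcal S_\Lambda)\ge\kappa/(1-\psi+2\xi)$.*

**Proof:** (a) Let $y\in L_2(\Omega)$ be a unit vector vanishing on $K$. From $\mathbb Ey=\langle\varphi,Fy\rangle+\langle1-F\varphi,y\rangle$ we get $|\mathbb Ey|\le\sqrt q\,\|Fy\|+\xi/2$. Since $|\mathbb Ey|\le1$, this implies $(\mathbb Ey)^2\le q\|Fy\|^2+\xi$, that is, $\langle y,By\rangle\ge1$. So the spectrum of $\mathcal S_K^{-1}$ lies in $[1,\kappa]$.

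(b) Let $J=\Omega\setminus\Lambda$, and let $\varphi$ minimize
$$\|1_J(1-F\varphi)\|^2+\|\varphi\|^2/C.$$
The minimum $\omega$ is at most 1, so $\|\varphi\|^2\le C$. By (8), $y=1_J(1-F\varphi)$ satisfies $\omega\ge\|y\|^2\ge\psi$. The normal equation is $Fy=\varphi/C$. It gives
$$\mathbb Ey=\|y\|^2+\langle\varphi,Fy\rangle=\omega,\qquad q\|Fy\|^2\le\xi\omega.$$
Hence $(\mathbb Ey)^2-q\|Fy\|^2\ge\omega(\omega-\xi)\ge(\psi-\xi)\|y\|^2$. Thus $\mathcal S_\Lambda^{-1}$ has an eigenvalue of at most $1-\psi+2\xi$. Since $|\Lambda|<n$, an index of the second block in (7) survives and supplies the eigenvalue $\kappa$. q.e.d.

### 4.2 NP-Hardness

A *smooth label cover* instance consists of a regular graph on $\mathcal V$, a label set $\{1,\dots,R\}$, and, for each edge $e=(v,w)$, two maps $\pi_{ev},\pi_{ew}$ from the labels to a common finite set. A labeling satisfies $e$ if the labels of $v$ and $w$ have the same image. We use the following result of [9], in the form of [6, Theorem 2.1].

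*For all $\zeta,\gamma>0$ there are $R=R(\zeta,\gamma)$ and $t=t(\zeta)$ such that it is NP-hard to distinguish instances in which all edges can be satisfied from those in which every labeling satisfies less than a fraction $\zeta$. This holds for instances with the following properties:*

- *Every fiber of every $\pi_{ev}$ has at most $t$ elements.*
- *For every vertex $v$, two distinct labels have the same image under $\pi_{ev}$ for at most a fraction $\gamma$ of the edges $e$ at $v$.*
- *Any fraction $\nu$ of the vertices spans at least a fraction $\nu^2/2$ of the edges.*

The linear constraints (9) and the decoding argument below are taken from [6, 9].

**Proof of Theorem 4.1(i):** Choose a positive integer $Q$ such that $pQ$ is an integer, and let $\Omega=\mathcal V\times\{1,\dots,Q\}^R$. Let $\chi_a$ indicate that the $a$th coordinate of the second factor is at most $pQ$. These are independent Bernoulli variables with mean $p$. Let $F$ be the orthogonal projection onto the space of functions
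$$f(v,\cdot)=\sum_ac_{v,a}(\chi_a-p)$$
whose coefficients satisfy
$$\sum_{a\in\pi_{ev}^{-1}(j)}c_{v,a}=\sum_{a\in\pi_{ew}^{-1}(j)}c_{w,a}\qquad\text{for all }e=(v,w)\text{ and all }j.\tag{9}$$
Put $k=pn$. For fixed $R$, the matrix (7) is rational and can be constructed in polynomial time.

Suppose that a labeling $a(v)$ satisfies all edges. Then $\varphi(v,\cdot)=1-\chi_{a(v)}/p$ satisfies $F\varphi=\varphi$ and $\|\varphi\|^2\le q$. It equals 1 outside a set of $k$ points. Lemma 4.1(a) gives $\kappa_k(X)\le\kappa$.

For the other case let $h(s)=\min\{(1-s)^2,2\}$. Since $h(s)+h(-s)\ge2$, the expectation of $h$ under any centered normal law is at least 1. Put $C'=4C/(\xi p(1-p))$. The function $h$ is bounded and continuous. By Lindeberg's central limit theorem there is therefore $\tau>0$, independent of $R$, such that
$$\|c_v\|_2^2\le C',\ \ \|c_v\|_\infty\le\tau\quad\Longrightarrow\quad\mathbb E\,h(f(v,\cdot))\ge1-\xi/4.\tag{10}$$
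Here the norms of $c_v$ are the ordinary sequence norms. We choose, in this order,
$$\ell=\max\{1,4C'/\tau^2\},\qquad\zeta=\frac{\xi^2}{16\ell^2},\qquad t=t(\zeta),\qquad\gamma=\frac{\xi^2}{16(4t^2\ell)^2}.$$

Let $f=F\varphi$ with $\|\varphi\|^2\le C$. The average of $\|c_v\|_2^2$ is at most $C/(p(1-p))$, so at most a fraction $\xi/4$ of the vertices have $\|c_v\|_2^2>C'$. Let $\mathcal V'$ be the set of vertices with $\|c_v\|_2^2\le C'$ and $\|c_v\|_\infty>\tau$. We claim that $\mu(\mathcal V')\le\xi/2$.

Otherwise $\mathcal V'$ spans at least a fraction $\xi^2/8$ of the edges. For $v\in\mathcal V'$, the sets
$$L_v=\{a:|c_{v,a}|\ge\tau/2\},\qquad L'_v=\{a:|c_{v,a}|\ge\tau/(4t)\}$$
have at most $\ell$ and $4t^2\ell$ elements, respectively. By regularity and the choice of $\gamma$, at most a fraction $\xi^2/16$ of all edges have an endpoint $v\in\mathcal V'$ at which $\pi_{ev}$ is not injective on $L'_v$.

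Consider any other edge $e=(v,w)$ inside $\mathcal V'$, and a label $a$ with $|c_{v,a}|>\tau$. For $j=\pi_{ev}(a)$, the left side of (9) has modulus greater than $3\tau/4$. On the right side at most one label belongs to $L'_w$, and the others contribute at most $\tau/4$. So some label in $L_w$ has image $j$. Independent uniform labels from the sets $L_v$ therefore satisfy $e$ with probability at least $\ell^{-2}$. Some labeling then satisfies at least a fraction $\zeta$ of all edges. This contradiction proves the claim.

By (10) and $h\ge0$, we obtain $\mathbb Eh(f)\ge(1-3\xi/4)(1-\xi/4)\ge1-\xi$. If $\Pr(J)\ge1-x$, then
$$\mathbb E[1_J(1-f)^2]\ge\mathbb Eh(f)-2x\ge1-2x-\xi.$$
Since $mk\le xn$, Lemma 4.1(b) shows that every set of at most $mk$ indices has
$$\operatorname{cond}(\mathcal S_\Lambda)\ge\frac\kappa{2x+3\xi}.$$
As $\xi\to0$, this tends to $\kappa(\kappa-1)/(2m)$. For small $\xi$, running the assumed algorithm and checking its output thus distinguishes the two cases. q.e.d.

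### 4.3 The Sharp Constant

The factor 2 was lost because the variance of $f(v,\cdot)$ may depend on $v$. Small-set expansion lets us force a single normal law on the whole index set. As in [16], we pass to tuples whose length is of order $1/\rho$.

**Proof of Theorem 4.1(ii):** We may assume that $\rho|\mathcal V|$ is an integer and at least 2, since the other instances are easy. In the No case every vertex set $W$ satisfies
$$\langle1_W,A1_W\rangle\le2\eta\,\max\{\mu(W),\rho\}^2/\rho.\tag{11}$$
For $\mu(W)\le\rho$ this follows by enlarging $W$. For larger $W$, a random subset of measure $\rho$ contains any given pair of points of $W$ with probability at least $\rho^2/(2\mu(W)^2)$, and averaging gives (11). Taking $W=\mathcal V$ shows that we may assume $\rho\le2\eta$.

Let $N=\lceil p/\rho\rceil$, $\Omega=\mathcal V^N$ and $k=\lfloor N\rho n\rfloor$. For small $\eta$ we have $mk\le xn$. The map
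$$(\mathcal Eu)(v_1,\dots,v_N)=N^{-1/2}\sum_ju(v_j)$$
is an isometry from the functions of mean zero on $\mathcal V$ into $L_2(\Omega)$. Put $F=\mathcal EA\mathcal E^*$. This is a rational symmetric contraction of polynomial size.

In the Yes case let $W$ be the promised set, and put
$$\varphi=1-\frac1{N\rho}\sum_j1_W(v_j).$$
Then $\|\varphi\|^2\le1/(N\rho)\le q$, and $\varphi=1$ outside a set of at most $k$ points. Using $(I-A)^2\preceq2(I-A)$, we find
$$\|\varphi-F\varphi\|^2=\frac{\|(I-A)1_W\|^2}{N\rho^2}\le2\eta q.$$
For small $\eta$, Lemma 4.1(a) gives $\kappa_k(X)\le\kappa$.

We claim that, for sufficiently small $\eta$, every No instance satisfies (8) with
$$\psi=1-\frac x{1-\sqrt{3x}}-\xi.$$
Note that $\psi>\xi$ for small $\xi$. If the claim fails, there is a sequence of No instances with $\eta\to0$, together with functions $\varphi$ and sets $J$ violating (8). Along this sequence $N\rho\to p$. Write
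$$f=F\varphi=\sum_jz(v_j),\qquad z=Au,\qquad\mathbb Eu=0,\qquad N\|u\|^2\le C.$$

Fix $\tau>0$, and let $W_1=\{z>\tau\}$ and $W_2=\{u>\tau/2\}$. Both sets have measure $O(\rho)$ by Chebyshev's inequality. So $\langle1_{W_2},A1_{W_1}\rangle=O(\eta\rho)$ by (11). Since $0\le A1_{W_1}\le1$,
$$\tau\mu(W_1)\le\langle A1_{W_1},u\rangle\le\frac\tau2\,\mu(W_1)+\|u\|\,\langle1_{W_2},A1_{W_1}\rangle^{1/2}.$$
It follows that $\mu(W_1)=O(\sqrt\eta\,\rho)$. The same argument applies to $-z$. Thus $N\mu(|z|>\tau)\to0$ for every fixed $\tau$, and hence also for some sequence $\tau\to0$.

For this sequence put $z'=z\,1_{|z|\le\tau}$. With probability tending to one, $f=\sum_jz'(v_j)$. Since $\mathbb Ez=0$,
$$N|\mathbb Ez'|\le\big(C\,N\mu(|z|>\tau)\big)^{1/2}\to0.$$
Along a subsequence, $N\operatorname{Var}(z')$ converges to some $\sigma^2\ge0$. By Lindeberg's theorem, $f$ converges in distribution to $\sigma Z$, where $Z$ is standard normal.

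Let $Y=(1-\sigma Z)^2$. Choose a number $\lambda$ and an event $G$ of probability $1-x$ such that $Y\le\lambda$ on $G$ and $Y\ge\lambda$ off $G$. Then
$$\mathbb E[1_J(1-f)^2]\ \ge\ \mathbb E\min\{(1-f)^2,\lambda\}-\lambda x\ \longrightarrow\ \mathbb E[1_GY].$$
Put $s=\mathbb E[1_{G^c}Z^2]$. The Cauchy–Schwarz inequality gives $s\le\sqrt{3x}$ and $(\mathbb E[1_GZ])^2=(\mathbb E[1_{G^c}Z])^2\le xs$. Minimizing the quadratic in $\sigma$ for this fixed $G$, we obtain
$$\mathbb E[1_GY]\ge1-x-\frac{xs}{1-s}=1-\frac x{1-s}\ge\psi+\xi.$$
This contradicts the violation of (8) and proves the claim.

By Lemma 4.1(b), in the No case every set of at most $mk$ indices has
$$\operatorname{cond}(\mathcal S_\Lambda)\ge\kappa\Big(\frac x{1-\sqrt{3x}}+3\xi\Big)^{-1}.$$
As $\xi\to0$, this tends to $\big(1-\sqrt{3m/(\kappa-1)}\big)\kappa(\kappa-1)/m$. Choosing first $\xi$ and then $\eta$ small, we see that the assumed algorithm distinguishes the two cases. q.e.d.

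## 5 Conclusions

Eigenvalue elimination by a Schur complement does not require eigenvectors with exact zeros. For every nonsingular symmetric matrix, admissible weights and a positive tolerance lead to a set of at most $(\sqrt T+\sqrt r)^2$ indices. This count is asymptotically sharp. For indefinite matrices we may have to double it to obtain an invertible coarse block.

For positive definite matrices, the coarse set can be chosen in polynomial time with a guarantee that is independent of the dimension. If $k$ indices can achieve the condition number $\kappa$, then $mk$ computed indices achieve $(1+o(1))\kappa^2/m$ in the range $1\ll m\ll\kappa$. Assuming P ≠ NP, this is optimal within a factor 2, and the Small-Set Expansion Hypothesis removes that factor.

It remains open whether the sharp constant follows from P ≠ NP alone. The selection procedure uses $X^{-1}$ and semidefinite programs, so it is a setup step for a coarse set that will be reused many times. We have not studied its practical performance.

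## References

[1] J. Acharya, A. Jain, G. Kamath, A.T. Suresh, and H. Zhang. Robust estimation for random graphs. arXiv:2111.05320.

[2] Z. Allen-Zhu, Y. Li, A. Singh, and Y. Wang. Near-optimal discrete optimization for experimental design: a regret minimization approach. *Math. Program.*, 186:439–478, 2021.

[3] Z. Bai and J.W. Silverstein. *Spectral Analysis of Large Dimensional Random Matrices*. Springer, New York, 2nd edition, 2010.

[4] J. Batson, D.A. Spielman, and N. Srivastava. Twice-Ramanujan sparsifiers. *SIAM J. Comput.*, 41(6):1704–1721, 2012.

[5] L. Blank. Preconditioning via a Schur complement method: an application in state estimation. *SIAM J. Sci. Comput.*, 25(3):942–960, 2003.

[6] J. Briët, O. Regev, and R. Saket. Tight hardness of the non-commutative Grothendieck problem. arXiv:1412.4413.

[7] Y. Cheng, I. Diakonikolas, and R. Ge. High-dimensional robust mean estimation in nearly-linear time. In *Proc. SODA*, 2019.

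[8] A. Clark, Q. Hou, L. Bushnell, and R. Poovendran. Maximizing the smallest eigenvalue of a symmetric matrix: a submodular optimization approach. arXiv:1709.02212.

[9] V. Guruswami, P. Raghavendra, R. Saket, and Y. Wu. Bypassing UGC from some optimal geometric inapproximability results. In *Proc. SODA*, 2012.

[10] B. Jourdan, P. Macgregor, and H. Sun. Polynomial-time algorithms for Weaver's discrepancy problem in a dense regime. arXiv:2402.08545.

[11] K. Kahl and H. Rittich. The deflated conjugate gradient method: convergence, perturbation and accuracy. arXiv:1209.1963.

[12] I. Kozyrev and A. Osinsky. Subset selection for matrices in spectral norm. arXiv:2507.20435.

[13] L.C. Lau and H. Zhou. A spectral approach to network design. arXiv:2003.07810.

[14] H. Lin, V. Mirrokni, and D.P. Woodruff. The condition-number barrier in sparse least squares. arXiv:2608.02588. (A related lower bound under small-set expansion, for a different selection problem.)

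[15] V. Madan, M. Singh, U. Tantipongpipat, and W. Xie. Combinatorial algorithms for optimal design. In *Proc. COLT*, 2019.

[16] P. Raghavendra and D. Steurer. Graph expansion and the unique games conjecture. In *Proc. STOC*, 2010.

[17] M. Ravichandran. Principal submatrices, restricted invertibility and a quantitative Gauss–Lucas theorem. arXiv:1609.04187.

[18] J.A. Tropp. Column subset selection, matrix factorization, and eigenvalue optimization. arXiv:0806.4404.
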